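# Learning from Underreported Exposures: How Much Mutual Information Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Underreporting of a binary exposure $A$ biases estimates of its effect on an outcome $Y$. Adams et al. (2019) showed that the bias can be removed without validation data when $A$ depends on covariates $X$, and they gauged this dependence by the mutual information $I$ between $A$ and $X$. We ask how much mutual information the correction needs. In their Gaussian model, we determine the minimax risk for the underreporting rate and the risk difference, up to constants, for every sample size $n$ and dimension $d$. The answer involves a second quantity, the mutual information $J$ between $A$ and $X$ *given the outcome*. In fixed dimension the risk has order $\min\{1,1/(n(J+I^2))\}$. In general, consistent estimation is possible exactly when
$$n\gg\min\Big\{\frac1{I^2}+\frac{d^{2/3}}{I^{4/3}},\ \ \frac{\sqrt d}{J}+\Big(\frac dJ\Big)^{2/3}\Big\}.$$
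One estimator attains these rates without knowing $I$ or $J$. The lower bound rests on a general inequality for comparing two mixtures.

## 1 Introduction

People often do not disclose sensitive behavior, and many studies have no second measurement against which to check a report. An analyst can then treat the true exposure as latent and estimate the underreporting rate along with the rest of the model. This is useful only if the model is identified strongly enough for the sample at hand.

Adams et al. (2019) proved identifiability from the shape of the propensity model. In simulations, their estimator deteriorated as the mutual information between exposure and covariates approached zero. In their application, they reported the mutual information between covariates and reported exposure as evidence for their assumption. They did not ask how the attainable error depends on this quantity, or whether it is the right one to report.

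Our main contribution is a pair of matching bounds that answer both questions (Sections 4 and 5). They have three consequences (Section 6).

- The information $I$ counts only through its square, whereas the conditional information $J$ counts linearly.
- The hardest case is a form of confounding in which conditioning on the outcome cancels the association between exposure and covariates.
- At a fixed small level of information, the correction takes on the order of $d^{2/3}$ observations. This is far fewer than the number of regression coefficients, but more than the $\sqrt d$ that suffice when the underreporting rate is known.

## 2 Background

We measure difficulty by the *minimax risk*, the smallest worst-case mean squared error of any estimator. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms under the standard Gaussian law, and $\mathrm{MI}$ for mutual information. We use the following standard facts (see Boucheron et al., 2013; Tsybakov, 2009; Vershynin, 2018).

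**Gaussian calculus:** Let $\psi$ be smooth with bounded derivatives and let $X$ be standard Gaussian. Then $E[X\psi(X)]=E\nabla\psi(X)$ (Stein) and $\operatorname{Var}\psi(X)\le E|\nabla\psi(X)|^2$ (Poincaré). For $S\sim\mathcal N(0,\Gamma)$, the map $\Gamma\mapsto E\psi(S)$ has derivative $\frac12E\nabla^2\psi(S)$, so it is smooth on the closed cone of covariance matrices.

**Divergences:** We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and
$$E_P\psi\le \mathrm{KL}(P\|Q)+\log E_Qe^{\psi}.\tag{1}$$
Suppose a target is constant under each of two priors, and its two values differ by $\varepsilon$. If the two laws of the data are within $1/2$ in total variation, then the minimax risk is at least $\varepsilon^2/16$ (Le Cam).

**Random signs:** Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$. Then $Ee^{a\cdot u}\le e^{|a|^2/2m}$. For an absolute $\kappa_1>0$ and every matrix with $|S|\le1$, we have $E\exp\{\kappa_1(m\,u^\top Su-\operatorname{tr}S)\}\le2$ (Hanson–Wright).

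## 3 Model

We use the model of the simulations of Adams et al., allowing any of the three links in their Corollary 1. Let $\sigma$ be the logistic function and let $F$ be the inverse logit, probit or complementary log-log link. For $d\ge2$ and $n\ge3$, we observe $n$ independent copies of $(X,\tilde A,Y)$, where
$$X\sim\mathcal N(0,\mathrm{Id}_d),\qquad P(A=1|X)=F(\phi_0+\phi\cdot X),\qquad P(Y=1|A,X)=\sigma(\theta_0+\theta_AA+\theta\cdot X).$$
The report is $\tilde A=ZA$, with $Z\sim\mathrm{Bern}(1-\tau)$ independent of $(X,A,Y)$. For a fixed $K\ge2$, the parameter space is
$$0\le\tau\le1-1/K,\qquad |\phi_0|,|\theta_0|,|\phi|,|\theta|\le K,\qquad 1/K\le|\theta_A|\le K.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and $F$. The targets are $\tau$ and the risk difference
$$RD=E[\sigma(\theta_0+\theta_A+\theta\cdot X)-\sigma(\theta_0+\theta\cdot X)].$$

Put $I=\mathrm{MI}(A;X)$ and $J=\mathrm{MI}(A;X|Y)$. Our rate is
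$$R(I,J)=\min\big\{1,\ r_2(I),\ r_1(J)+r_2(\sqrt J)\big\},\qquad r_k(s)=\frac1n\Big(\frac1s+\frac d{ns^2}\Big)^k,$$
with $r_k(0)=\infty$. For bounded $s$ we have $1/n+d/n^2\lesssim r_1(s)\lesssim r_2(s)$.

### 3.1 Moments

Write $c=1-\tau$ and $\zeta=(c,\phi_0,\theta_0,\theta_A)$. Let $W=(\phi,\theta)\in\mathbb R^{d\times2}$ and $\Gamma=W^\top W$. Both targets depend only on $\omega=(\zeta,\Gamma)$. Its range $\Omega\subset\mathbb R^7$ is a disjoint union of two compact convex sets.

For $s\in\mathbb R^2$, let $\pi(s)=F(\phi_0+s_1)$ and $\mu_a(s)=\sigma(\theta_0+a\theta_A+s_2)$. The vector $O=(\tilde A,Y,\tilde AY)$ has conditional mean $f(W^\top X)$, where
$$f=\big(c\pi,\ (1-\pi)\mu_0+\pi\mu_1,\ c\pi\mu_1\big).$$
Let $M=E\nabla f(W^\top X)\in\mathbb R^{2\times3}$. Using Stein's identity, define
$$z=EO,\qquad V=E[XO^\top]=WM,\qquad G=V^\top V.$$
The first two columns of $M$ form a triangular matrix $M_*$ with positive diagonal. Hence there is a unique $\nu\in\mathbb R^3$ with $M\nu=0$ and $\nu_3=1$. With $G_*$ the leading $2\times2$ block of $G$,
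$$V\nu=0,\qquad \Gamma=M_*^{-\top}G_*M_*^{-1}.\tag{2}$$

We need one moment of second order. Let $V_i$ be the columns of $V$, and put $g=|V_1|^2\asymp|\phi|^2$. Let $H=E[\tilde A(XX^\top-\mathrm{Id})]=cE[\pi'']\phi\phi^\top$. Then
$$T:=V_1^\top HV_1=Qg^2,\qquad Q=\frac{E\pi''}{c\,(E\pi')^2}.$$
The quantities $z,M,\nu,G,Q$ and $RD$ are smooth functions of $\omega$ on the convex hull of $\Omega$. These functions do not depend on $d$.

### 3.2 The two informations

Let $\ell_y(x)$ be the log odds of $A=1$ given $Y=y$ and $X=x$. By Bayes' rule,
$$\ell_1=\operatorname{logit}\pi+\log\mu_1-\log\mu_0,\qquad \ell_0=\ell_1-\theta_A.\tag{3}$$
Let $\gamma>0$ and $\gamma'$ be the first two derivatives of $\operatorname{logit}F$ at $\phi_0$. Let $\Delta=\mu_1(0)-\mu_0(0)$, so that $|\Delta|\asymp1$. The gradient and Hessian of $\ell_1$ at $x=0$ are
$$B=\gamma\phi-\Delta\theta,\qquad B_2=\gamma'\phi\phi^\top-\Delta\big(1-\mu_0(0)-\mu_1(0)\big)\theta\theta^\top.$$

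**Lemma 1.** *We have $I\asymp|\phi|^2$, $\ \sqrt J\lesssim|B|+|W|^2$ and $|B|+|B_2|\lesssim\sqrt J+|W|^3$.*

*Proof.* The probabilities $P(A=1)$ and $P(A=1|Y=y)$ are bounded away from $0$ and $1$. So $2\,\mathrm{TV}^2\le \mathrm{KL}\le\chi^2$ gives
$$I\asymp\operatorname{Var}F(\phi_0+\phi\cdot X)\asymp|\phi|^2,\qquad J\asymp E\operatorname{Var}\big(\sigma(\ell_Y(X))\,\big|\,Y\big).\tag{4}$$
As a function of $s=W^\top x$, $\sigma(\ell_y)$ is smooth and bounded, so it differs from its linearization at $0$ by $O(|s|^2)$. Therefore
$$J\lesssim\sum_yE[\sigma(\ell_y(X))-\sigma(\ell_y(0))]^2\lesssim|B|^2+|W|^4.$$

For the last bound, take the unit disc in a plane containing $\phi$ and $\theta$. By (4), $J\gtrsim\int_{\rm disc}(\ell_1-\alpha)^2$, where $\alpha=\operatorname{logit}P(A=1|Y=1)$. On the disc, $\ell_1$ is within $O(|W|^3)$ of its quadratic Taylor polynomial. All norms on quadratics in two variables are equivalent, and the bound follows. ∎

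Thus $J$ can be much smaller than $I$ when $B=0$, which for the logit link means $\phi=\Delta\theta$. It can also be much larger, as when $\phi=0$ and $\theta\ne0$.

To see why $J$ matters, put $\lambda=e^{\theta_A}$, $w_1(z)=z_2/z_3$ and $w_0(z)=(1-z_2)/(z_1-z_3)$. Then $w_y(f)=1/P(\tilde A=1|Y=y,X)=(1+e^{-\ell_y})/c$. By (3),
$$w_0(f)-1/c=\lambda\,\big(w_1(f)-1/c\big).\tag{5}$$
As $x$ varies, the observable point $(w_1,w_0)$ moves along a line that meets the diagonal at $1/c$. The information $J$ measures how much it moves.

We will use the derivative of (5) at $s=0$. A superscript $\circ$ denotes evaluation at $\Gamma=0$. Let $N(z,\lambda)=\nabla w_0(z)-\lambda\nabla w_1(z)$, whose third coordinate $N_3$ is positive. Differentiating gives $M^\circ N(z^\circ,\lambda)=0$ and $WM^\circ\nabla w_1(z^\circ)=-(w_1(z^\circ)-1/c)B$. Hence, for every real $\bar\lambda$ and every matrix $W=(\phi,\theta)$,
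$$\nu^\circ=\frac{N(z^\circ,\lambda)}{N_3(z^\circ,\lambda)},\qquad WM^\circ N(z^\circ,\bar\lambda)=(\bar\lambda-\lambda)\big(w_1(z^\circ)-1/c\big)B.\tag{6}$$
Both $N_3$ and $w_1(z^\circ)-1/c$ are of order one.

## 4 Estimation

We prove three stability results and then combine them in one estimator. Bars denote a second parameter value, dots denote directional derivatives, and
$$\delta=|z-\bar z|+|G-\bar G|.$$
Call a point *regular* for a smooth map if the derivative is injective there and no other point has the same image.

**Lemma 2.** *Let $\Phi$ be smooth on a finite disjoint union of compact convex sets, and let $D_0$ be a compact set of regular points. There is a $C$ such that $|p-\bar p|\le C|\Phi(p)-\Phi(\bar p)|$ for all $p$ in a neighborhood of $D_0$ and all $\bar p$.*

*Proof.* Otherwise there are $p_k\to p\in D_0$ and $\bar p_k\to\bar p$ with $|\Phi(p_k)-\Phi(\bar p_k)|/|p_k-\bar p_k|\to0$. Then $\Phi(p)=\Phi(\bar p)$, so $p=\bar p$. Any limit point of $(p_k-\bar p_k)/|p_k-\bar p_k|$ lies in the kernel of the derivative at $p$, a contradiction. ∎

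The next lemma lets us check regularity with $V$ in place of $G$, even when $\Gamma$ is singular.

**Lemma 3.** *If $G=\bar G$, then $\bar W$ can be chosen, for the given $\bar\omega$, so that $V=\bar V$. Every direction $(\dot\zeta,\dot\Gamma)$ with $\dot G=0$ is induced by a direction $(\dot\zeta,\dot W)$ with $\dot V=0$.*

*Proof.* Matrices with equal Gram matrices differ by an orthogonal map, which we apply to $\bar W$.

For the second claim, put $\dot W=-W\dot M_*M_*^{-1}$. Differentiating $G_*=M_*^\top\Gamma M_*$ shows that $\dot\Gamma=\dot W^\top W+W^\top\dot W$. By construction, $\dot V_1=\dot V_2=0$. By (2), $\dot V_3=-V\dot\nu$, which lies in the span of $V_1$ and $V_2$. It is orthogonal to both because $\dot G=0$, so it vanishes. ∎

### 4.1 Known $\tau$

**Proposition 1.** *For all $\omega,\bar\omega\in\Omega$, we have $|\omega-\bar\omega|\lesssim|c-\bar c|+\delta$.*

*Proof.* Fix $c$. The vector $(z_1,V_1)=cE[(1,X)F(\phi_0+\phi\cdot X)]$ is the gradient of a function of $(\phi_0,\phi)$ with positive definite Hessian. With $(\phi_0,\phi)$ also fixed, the same holds for
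$$(z_2,z_3/c,V_2)=E[(1,A,X)\,\sigma(\theta_0+\theta_AA+\theta\cdot X)]$$
as a function of $(\theta_0,\theta_A,\theta)$. Such gradients are injective and have injective derivative. By Lemma 3, every point is regular for $\omega\mapsto(c,z,G)$. Apply Lemma 2. ∎

It therefore remains to recover $c$, for which there are two sources of information.

### 4.2 Information from the propensity model

**Proposition 2.** *For all $\omega,\bar\omega\in\Omega$, we have $|c-\bar c|\lesssim\delta+|Q-\bar Q|$.*

*Proof.* The function $h=F/F'$ satisfies $h,h',h''>0$. For the logit link, $h(\eta)=1+e^\eta$; the other links are treated in the appendix. Write $a=\phi_0$ and $b=|\phi|$. By Lemma 2, it suffices to show that every point is regular for $(c,a,b^2)\mapsto(z_1,g,Q)$.

Suppose $b=0$. Since $g=c^2(E\pi')^2b^2$, a point with the same image has $\bar b=0$, and a kernel direction has no $b^2$ component. On $\{b=0\}$ we have $z_1Q=1-h'(a)$, which has nonzero derivative. This determines $a$, and then $z_1=cF(a)$ determines $c$.

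Suppose $b>0$, and put $q(t)=cF(a+bt)$. Its Gaussian inner products with $1$, $t$ and $t^2-1$ are $z_1$, $\sqrt g$ and $Qg$. A continuous function with at most two zeros is not orthogonal to all quadratics, since some polynomial of degree at most two has the same sign changes. So it suffices to show that $\dot q$ and $q-\bar q$ have at most two zeros, for a nonzero direction and for distinct parameters with $\bar b>0$.

We have $\dot q=F'(a+bt)\,[\dot c\,h(a+bt)+c\dot a+c\dot bt]$. The bracket is strictly convex, strictly concave, or a nonzero affine function, so it has at most two zeros.

The critical points of $\log(q/\bar q)$ are the zeros of
$$D(t)=h(a+bt)/b-h(\bar a+\bar bt)/\bar b.$$
If $b>\bar b$, then at any zero $a+bt>\bar a+\bar bt$, and so $D'(t)>0$. Thus $D$ has at most one zero, and Rolle's theorem gives the claim. The case $b<\bar b$ is symmetric. If $b=\bar b$, then either $D$ has no zero or $q/\bar q$ is a constant other than one. ∎

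The quantity $Q$ measures the curvature of the propensity. Curvature changes the law of an observation by about $|\phi|^2\asymp I$, which explains the square in $1/(nI^2)$.

### 4.3 Information from the outcome model

**Proposition 3.** *(a) For each $b_0>0$ there are $\kappa_0,C>0$ such that $|c-\bar c|\le C\delta$ for all $\bar\omega$, whenever $|\theta|\ge b_0$ and $|\phi|^2\le\kappa_0$.*

*(b) For all $\omega,\bar\omega\in\Omega$,*
$$|B|\,|c-\bar c|\lesssim|V\bar\nu|+\delta+|W|^2|c-\bar c|.$$

*Proof.* (a) By Lemmas 2 and 3, it suffices to show that points with $\phi=0$ and $\theta\ne0$ are regular for $(\zeta,W)\mapsto(z,V)$. Since $V_1=cE[\pi']\phi$, a point with the same image has $\bar\phi=0$, and a kernel direction has $\dot\phi=0$. We may therefore work in the submodel $\phi=0$, where $\pi$ is constant.

As in Proposition 1, $(z_3,V_3)/z_1=E[(1,X)\mu_1]$ determines $\theta_0+\theta_A$ and $\theta$. Hold these fixed and put $S=\theta\cdot X$. Then
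$$\big(z_3/z_1-z_2,\ \ \theta\cdot(V_3/z_1-V_2)\big)=(1-\pi)(1-e^{-\theta_A})\,E[(1,S)\,\mu_1(1-\mu_0)].$$
The ratio of the second coordinate to the first is the mean of $S$ under the law tilted by $\mu_1(1-\mu_0)$. Its derivative in $\theta_0$ is $-\operatorname{Cov}(S,\sigma(\theta_0+S))<0$, with the covariance taken under that law. So the ratio determines $\theta_0$. The first coordinate then determines $\pi$, and $c=z_1/\pi$. Each step inverts an injective map with injective derivative.

(b) Put $\varrho=\delta+|W|^2|c-\bar c|$. Proposition 1 gives $|W|^2|\omega-\bar\omega|\lesssim\varrho$. By (2),
$$|\Gamma-\bar\Gamma|\lesssim|G-\bar G|+|G||\omega-\bar\omega|\lesssim\varrho.$$
Hence, for $\Phi=z$ and for $\Phi=\nu$,
$$(\bar\Phi-\Phi)-(\bar\Phi^\circ-\Phi^\circ)=O\big(|\Gamma-\bar\Gamma|+|\Gamma||\zeta-\bar\zeta|\big)=O(\varrho).$$
In particular, $\bar z^\circ=z^\circ+O(\varrho)$. Since $M=M^\circ+O(|W|^2)$, we also have
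$$V\bar\nu=WM(\bar\nu-\nu)=WM^\circ(\bar\nu^\circ-\nu^\circ)+O(\varrho)=WM^\circ\bar\nu^\circ+O(\varrho).$$
Now (6) gives $|B||\lambda-\bar\lambda|\lesssim|V\bar\nu|+\varrho$. Finally, (5) gives $1/c=(\lambda w_1(z^\circ)-w_0(z^\circ))/(\lambda-1)$, so $|c-\bar c|\lesssim|\lambda-\bar\lambda|+\varrho$. ∎

### 4.4 A single estimator

Split the sample into three blocks of size $m=\lfloor n/3\rfloor$. Let $\hat V^{(1)}$ and $\hat V^{(2)}$ be the empirical versions of $V$ on the first two blocks. Let $\hat z$ and $\hat H$ be those of $z$ and $H$ on the third. Put
$$\hat G=\hat V^{(1)\top}\hat V^{(2)},\qquad \hat T=\hat V_1^{(1)\top}\hat H\,\hat V_1^{(2)}.$$
The statistics $\hat z$, $\hat G$ and $\hat T$ take $O(nd)$ operations to compute. Define
$$\xi(\omega)=\sqrt n\,\max\Big\{|\hat z-z|,\ \ \frac{|\hat T-T|}{g+d/n},\ \ \sup_{|a|=|a'|=1}\frac{|a^\top(\hat G-G)a'|}{|Va|+|Va'|+\sqrt{d/n}}\Big\}.$$
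This is a continuous function of $\omega$, because $|Va|^2=a^\top Ga$. Take a measurable minimizer over the seven-dimensional set $\Omega$, and let $\hat\tau$ and $\widehat{RD}$ be the targets at that point.

**Theorem 1.** *At every point of the parameter space,*
$$E(\hat\tau-\tau)^2+E(\widehat{RD}-RD)^2\lesssim R(I,J).$$

*Proof.* Let $\omega$ be the truth and $\bar\omega$ the minimizer. Write $\xi=\xi(\omega)\ge\xi(\bar\omega)$.

*Step 1: $E\xi^2\lesssim1$.* The three statistics are unbiased, and $E|\hat z-z|^2\lesssim1/n$. For unit $a$, the covariance of $\hat V^{(j)}a$ is at most $3\,\mathrm{Id}/m$. By independence of the blocks,
$$\operatorname{Var}(a^\top\hat Ga')\le3(|Va|^2+|Va'|^2)/m+9d/m^2.$$
If $e_1,e_2,e_3$ is an orthonormal eigenbasis of $G$, then $|a\cdot e_i||Ve_i|\le|Va|$. So the supremum in $\xi$ is at most the sum of the ratios at the nine pairs $(e_i,e_j)$. Each ratio has second moment $O(1/n)$.

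For $\hat T$, note that $\operatorname{Var}(x^\top\hat Hy)\le2|x|^2|y|^2/m$, that $E|\hat V_1^{(j)}|^2\le g+d/m$, and that $|H|\lesssim g$. Conditioning on the first two blocks gives
$$\operatorname{Var}\hat T\le\frac{2(g+d/m)^2}{m}+|H|^2\Big(\frac{2g}m+\frac1{m^2}\Big)\lesssim\frac{(g+d/n)^2}n.$$
This proves the claim.

The triangle inequality gives $\delta^2\lesssim\xi^2(1/n+d/n^2)$. By Proposition 1 and the boundedness of the targets, it now suffices to bound $|c-\bar c|^2$ by constant multiples of $\xi^2r_2(I)$ and of $\xi^2(r_1(J)+r_2(\sqrt J))$.

*Step 2: the bound in $I$.* Recall that $g\asymp I$. We may assume that $g>0$ and that $\xi^2r_2(g)$ is below a small constant, since otherwise the bound is trivial. Put $x=|g-\bar g|/g$. We have
$$|g-\bar g|\lesssim\frac{\xi}{\sqrt n}\big(\sqrt g+\sqrt{\bar g}+\sqrt{d/n}\big),\qquad \sqrt{\bar g}\le(1+x)\sqrt g.$$
Thus $x\lesssim(1+x)\,\xi\sqrt{r_1(g)}$, so $x\lesssim\xi\sqrt{r_1(g)}$ and $\bar g\le 2g$. Since $g^2(Q-\bar Q)=T-\bar T+\bar Q(\bar g^2-g^2)$,
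$$|Q-\bar Q|\lesssim\frac{\xi\,(g+d/n)}{\sqrt n\,g^2}+x\lesssim\xi\sqrt{r_2(g)}.$$
Proposition 2 gives $|c-\bar c|^2\lesssim\xi^2r_2(I)$.

*Step 3: a bound on $|V\bar\nu|$.* Let $a=\bar\nu-\nu$ and $D=|V\bar\nu|+|\bar V\nu|$. By (2), $Va=V\bar\nu$ and $\bar Va=-\bar V\nu$. Hence
$$|V\bar\nu|^2=a^\top(G-\bar G)\bar\nu,\qquad|\bar V\nu|^2=a^\top(G-\bar G)\nu.$$
The definition of $\xi$ gives $D^2\lesssim\xi\,(D/\sqrt n+|a|\sqrt d/n)$. Proposition 1 gives $|a|\lesssim|c-\bar c|+\delta$. Therefore
$$D^2\lesssim\xi^2\Big(\frac1n+\frac d{n^2}\Big)+\xi\,\frac{\sqrt d}n\,|c-\bar c|.\tag{7}$$

*Step 4: the bound in $J$.* Assume $J>0$, and let $b_0$ and $\kappa$ be small constants. If $|\phi|^2>\kappa\sqrt J$, then Step 2 gives $|c-\bar c|^2\lesssim\xi^2r_2(\sqrt J)$.

Suppose that $|\phi|^2\le\kappa\sqrt J$ and $|\theta|<b_0$. From $|\theta|\lesssim|B|+|\phi|$ and Lemma 1,
$$|W|^2\lesssim b_0|B|+|\phi|^2\lesssim(b_0+\kappa)|B|+\kappa|W|^2,$$
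with constants independent of $b_0$ and $\kappa$. So we can choose $b_0$ and $\kappa$ to make $|W|^2$ as small a multiple of $|B|$ as we wish. Then $\sqrt J\lesssim|B|$, and Proposition 3(b) gives $\sqrt J\,|c-\bar c|\lesssim D+\delta$. Substituting (7) and solving the quadratic inequality gives $|c-\bar c|^2\lesssim\xi^2r_1(J)$.

Finally, suppose that $|\phi|^2\le\kappa\sqrt J$ and $|\theta|\ge b_0$. We may take $\kappa\le\kappa_0$. Since $J<1$, Proposition 3(a) gives $|c-\bar c|^2\lesssim\delta^2\lesssim\xi^2r_1(J)$. ∎

## 5 Lower bound

We now compare two values of $\tau$ while drawing the regression directions at random. Once $n|\phi|^2\gg\sqrt d$, both resulting mixtures are far from the model without covariate effects. The usual comparison with that model is then uninformative, so we compare the mixtures with each other.

### 5.1 Comparing two mixtures

Let $U$ have law $\Pi$, and let $p^0_U$ and $p^1_U$ be densities. Put $\mathbf P^j=\int(p_U^j)^{\otimes n}\,d\Pi(U)$. A *labeled observation* consists of a fair bit $S$, independent of $U$, and a draw from $p^S_U$. Let $\mathcal D$ consist of $2n-2$ labeled observations, independent given $U$.

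**Proposition 4.** *With $q^j=E[p_U^j\,|\,\mathcal D]$,*
$$\mathrm{TV}(\mathbf P^0,\mathbf P^1)^2\le2n\,E\int\frac{(q^0-q^1)^2}{q^0+q^1}.$$

*Proof.* Take $2n-1$ labeled observations, with labels $S=(S_i)$ and draws $\Xi=(\Xi_i)$. The label $S_i$ is independent of $(S_{-i},\Xi_{-i})$. So the chain rule gives
$$\mathrm{MI}(S;\Xi)\le\sum_i\mathrm{MI}(S_i;\Xi\,|\,S_{-i})=\sum_i\mathrm{MI}(S_i;\Xi_i\,|\,S_{-i},\Xi_{-i}).$$
Each term equals $\frac12\sum_jE\,\mathrm{KL}(q^j\|\frac{q^0+q^1}2)$. By $\mathrm{KL}\le\chi^2$, this is at most $\frac12E\int(q^0-q^1)^2/(q^0+q^1)$.

On the other hand, $\mathrm{MI}(S;\Xi)=E\,\mathrm{KL}(P_{\Xi|S}\|P_\Xi)$. The majority label $j$ is uniform and occurs at least $n$ times. For each value of $S$, keep $n$ coordinates with that label. Their law is $\mathbf P^j$ under $P_{\Xi|S}$. Under $P_\Xi$ it is a law $\mathbf M$ that does not depend on which coordinates are kept. Data processing and Pinsker's inequality give
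$$\mathrm{MI}(S;\Xi)\ge\tfrac12\sum_j\mathrm{KL}(\mathbf P^j\|\mathbf M)\ge\sum_j\mathrm{TV}(\mathbf P^j,\mathbf M)^2\ge\tfrac12\mathrm{TV}(\mathbf P^0,\mathbf P^1)^2.\qquad∎$$

Both predictive densities are averages over the *same* posterior. We therefore need only to bound how concentrated that posterior is.

### 5.2 A hard pair of models

For orthonormal $u,v\in\mathbb R^d$ and a row vector $p=(p_1,p_2)$, consider the coefficients
$$\phi=bp_1u+\beta v,\qquad\theta=bp_2u.\tag{8}$$
We place the $u$ components near $B=0$ and use $\beta$ to adjust $J$.

**Proposition 5.** *There is $\varepsilon_0>0$ such that, for $0\le\beta\le b\le\varepsilon_0$ and $0\le\varepsilon\le\varepsilon_0$, there are bounded $(\zeta,p)$ and $(\bar\zeta,\bar p)$ with the following properties. For all orthonormal $u,v$, the two models (8) lie in the parameter space, and:*

1. *$|\zeta-\bar\zeta|+|p-\bar p|\lesssim\varepsilon$ and $\tau,\bar\tau\gtrsim1$;*
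2. *$z=\bar z$ and $u^\top V=u^\top\bar V$;*
3. *$|\tau-\bar\tau|=\varepsilon$ and $|RD-\overline{RD}|\gtrsim\varepsilon$;*
4. *both models have $I\gtrsim b^2$ and $J\gtrsim\beta^2+b^4$.*

*Proof.* Fix an interior $\zeta$ with
$$\gamma'\Delta/\gamma^2\ne1-\mu_0(0)-\mu_1(0).\tag{9}$$
One exists because the difference of the two sides is analytic in $\theta_0$ and tends to $1$ as $\theta_0\to\infty$. Set $p_2=1$ and $\bar c=c+\varepsilon$. We work near the base point $\varepsilon=b=\beta=0$, $p_1=\Delta/\gamma$. Since $u^\top V=b\,pM$, property 2 follows from the six equations $\bar z=z$ and $\bar p\bar M=pM$, which do not involve $u$ or $v$.

First consider the five equations $\bar z=z$ and $\bar p\bar M_*=pM_*$, in the unknowns $(\bar\phi_0,\bar\theta_0,\bar\theta_A,\bar p)$. At the base point their Jacobian is block triangular. One diagonal block is given by $M_*$. The other is the derivative of $f(0)$ in $(\phi_0,\theta_0,\theta_A)$, which is invertible because $c$ and $f(0)$ determine $\pi,\mu_1,\mu_0$ smoothly. The implicit function theorem gives a solution that is smooth in $(\varepsilon,p_1,b,\beta)$ and equals the unbarred parameters when $\varepsilon=0$.

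Given these five equations, the sixth is $(pM-\bar p\bar M)\bar\nu=0$, that is, $pM\bar\nu=0$. The left side vanishes at $\varepsilon=0$, so $pM\bar\nu/\varepsilon$ extends smoothly. When $b=\beta=0$, equations (5) and (6) give
$$pM\bar\nu=(\bar\lambda-\lambda)\,\frac{w_1(z)-1/c}{N_3(z,\bar\lambda)}\,(\gamma p_1-\Delta),\qquad\bar\lambda=\frac{w_0(z)-1/\bar c}{w_1(z)-1/\bar c}.$$
Since $\lambda\neq1$, we have $w_0\ne w_1$, and so $\partial_\varepsilon\bar\lambda\ne0$. Thus $pM\bar\nu/\varepsilon$ vanishes at the base point and has nonzero derivative in $p_1$ there. A second use of the implicit function theorem gives $p_1$ as a smooth function of $(\varepsilon,b,\beta)$. Properties 1 and 2 follow.

When $b=\beta=0$, the models share $\mu_1=z_3/z_1$, while $\partial_\varepsilon\bar\theta_A\ne0$. So the smooth function $(\overline{RD}-RD)/\varepsilon$ is nonzero at the base point, and hence nearby. This gives property 3.

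In either model, $|\phi|\gtrsim b$ and $v\cdot B=\gamma\beta$. By (9) and continuity, $|u^\top B_2u|\gtrsim b^2$. Since $|W|^3\lesssim b^3$, Lemma 1 gives property 4 for small $\varepsilon_0$. ∎

### 5.3 The minimax risk

**Theorem 2.** *There is $\iota>0$, depending only on $K$ and $F$, such that the following holds for all $I_0,J_0\in[0,\iota]$. Over the parameters with $I\ge I_0$ and $J\ge J_0$, the minimax risks for $\tau$ and for $RD$ are both $\asymp R(I_0,J_0)$.*

*Proof.* The upper bound follows from Theorem 1, since $R$ is nonincreasing in each argument.

For the lower bound, let $m=\lfloor d/2\rfloor$. Draw $u$ and $v$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, on disjoint sets of coordinates. Let $\Pi$ be the law of $U=(u,v)\in\mathbb R^{d\times2}$. We apply Proposition 4 to the two models of Proposition 5, whose targets do not depend on $U$.

In model $j\in\{0,1\}$, write $P((\tilde A,Y)=o\,|\,X=x)=k^j_o(t)$, where $t=U^\top x$. Each such function $k$ satisfies
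$$|k(t)-k(0)|\lesssim b|t|,\qquad|k(t)-k(t_1,0)|\lesssim\beta|t_2|,\qquad k(t)\gtrsim e^{-Cb^2|t|^2}.\tag{10}$$
The last bound uses $\tau\gtrsim1$ and $F(\eta),\sigma(\eta)\gtrsim e^{-\eta^2}$. After decreasing $\varepsilon_0$, it implies that $1/k(t)$ and $1/k(t_1,0)$ are bounded in $L^2$.

*Step 1: the posterior.* Define
$$\rho_1=|E[v|\mathcal D]|^2,\qquad \rho_2=|E[uu^\top|\mathcal D]|^2+|E[vv^\top|\mathcal D]|^2.$$
Clearly $\rho_1\le1$ and $\rho_2\le2$. We claim that
$$E\rho_1\lesssim\min(1,n\beta^2/d),\qquad E\rho_2\lesssim1/d+\min(1,nb^2/d)^2.\tag{11}$$

Apply (1) to the posterior and prior of $v$, with $\psi(v)=m\,E[v|\mathcal D]\cdot v$. This gives
$$E\rho_1\le\frac2m\mathrm{MI}(v;\mathcal D)\le\frac2m\mathrm{MI}(v;\mathcal D\,|\,u).$$
The last information is at most the average divergence from the model with $k(t_1,0)$ in place of $k(t)$, since that model does not involve $v$. By $\mathrm{KL}\le\chi^2$ and (10), it is $O(n\beta^2)$.

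Next let $L$ be the divergence of the posterior of $U$ from $\Pi$. Combining (1) with the Hanson–Wright bound and maximizing over $|S|\le1$ gives
$$|E[uu^\top|\mathcal D]|\le m^{-1/2}+\frac{L+\log2}{\kappa_1m},$$
and likewise for $v$. It remains to show that $EL^2\lesssim1+(nb^2)^2$.

Let $\Lambda_U$ be the likelihood ratio of $\mathcal D$ given $U$ against the model with $k(0)$ in place of $k(t)$. Let $\Lambda=\int\Lambda_U\,d\Pi$. Then
$$0\le L=E[\log\Lambda_U|\mathcal D]-\log\Lambda.$$
Since $P(\Lambda\le e^{-x})\le e^{-x}$, the positive part of $-\log\Lambda$ has bounded second moment. Given $U$, $\log\Lambda_U$ is a sum of $2n-2$ independent terms with nonnegative means. The mean and the second moment of each term are at most the one-observation $\chi^2$ divergence; for the second moment, use $r\log^2r\le(r-1)^2$. That divergence is $O(b^2)$ by (10). So $E\log^2\Lambda_U\lesssim nb^2+(nb^2)^2$, which proves (11).

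*Step 2: the predictive densities.* Fix $o$ and put $\psi=k_o^0-k_o^1$. Cell probabilities are affine in $f$, so property 2 and Stein's identity give $E\psi=E\partial_1\psi=0$. The derivatives of $f$ in $(\zeta,s)$ are bounded, so property 1 and $\beta\le b$ give
$$|\partial_2\psi(t)|\lesssim\varepsilon\beta(1+|t|),\qquad|\nabla^2\psi(t)|\lesssim\varepsilon b^2(1+|t|).$$

Fix $\mathcal D$ and let $\Psi(x)=E[\psi(U^\top x)|\mathcal D]$. Averaging over a standard Gaussian $x$, we find $E_x\Psi=0$ and
$$|E_x\nabla\Psi|^2=(E\partial_2\psi)^2\rho_1\lesssim\varepsilon^2\beta^2\rho_1.$$
For independent posterior draws $U$ and $U'$, we have $U^\top U'=\operatorname{diag}(u\cdot u',v\cdot v')$. Therefore
$$|\nabla^2\Psi(x)|^2\le E\Big[|\nabla^2\psi(U^\top x)|\,|\nabla^2\psi(U'^\top x)|\,\big((u\cdot u')^2+(v\cdot v')^2\big)\,\Big|\,\mathcal D\Big].$$
The Minkowski and Cauchy–Schwarz inequalities give $\|\nabla^2\Psi\|_4^2\le\|\nabla^2\psi\|_4^2\,\rho_2\lesssim\varepsilon^2b^4\rho_2$.

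For a vector-valued $\Phi$ of mean zero, the Poincaré inequality gives
$$\|\Phi\|_4^4=\operatorname{Var}|\Phi|^2+\|\Phi\|_2^4\le4\|\Phi\|_4^2\|\nabla\Phi\|_4^2+\|\nabla\Phi\|_4^4,$$
so $\|\Phi\|_4\le3\|\nabla\Phi\|_4$. Applying this to $\Psi$ and to $\nabla\Psi-E_x\nabla\Psi$ yields
$$\|\Psi\|_4^2\lesssim\varepsilon^2(\beta^2\rho_1+b^4\rho_2).$$
By Jensen's inequality, the reciprocal of $E[k_o^0(U^\top x)|\mathcal D]$ has $L^2$ norm at most $\|1/k_o^0\|_2\lesssim1$. By Cauchy–Schwarz, cell $o$ therefore contributes $O(\|\Psi\|_4^2)$ to the integral in Proposition 4.

*Step 3: conclusion.* Proposition 4 and (11) give
$$\mathrm{TV}^2\lesssim\varepsilon^2\Big(\frac1{r_1(\beta^2)}+\frac1{r_2(b^2)}+\frac{nb^4}d\Big).$$
The last term is at most $1$ if $nb^2\le\sqrt d$, and is $O(1/r_2(b^2))$ otherwise. Take $\varepsilon^2$ to be a small constant times $\min\{1,r_1(\beta^2),r_2(b^2)\}$. By property 3, Le Cam's bound is then of this order for both targets.

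By property 4, each of the following choices puts both models in the class, provided $C$ is large and $\iota$ is small.

- The choice $\beta=0$, $b^2=C\max(I_0,\sqrt{J_0})$ gives the lower bound $\min\{1,r_2(I_0),r_2(\sqrt{J_0})\}$.
- The choice $\beta^2=CJ_0$, $b^2=C\max(I_0,J_0)$ gives $\min\{1,r_2(I_0),r_1(J_0)\}$, since $r_2(J_0)\gtrsim r_1(J_0)$.

The larger of the two is at least $R(I_0,J_0)/2$. ∎

## 6 Sample size requirements

**Corollary 1.** *In the setting of Theorem 2, the following hold for either target.*

*(a) With constants that may depend on $d$, the minimax risk has order $\min\{1,\,1/(n(J_0+I_0^2))\}$.*

*(b) Along any sequence of $(n,d,I_0,J_0)$, the minimax risk tends to zero if and only if $n/n_*\to\infty$, where*
$$n_*=\min\big\{I_0^{-2}+d^{2/3}I_0^{-4/3},\ \ \sqrt d/J_0+(d/J_0)^{2/3}\big\}.$$

*Proof.* We have $r_k(s)=(1+d/(ns))^k/(ns^k)$. If $s\le1$ and $ns^k\ge1$, the numerator lies between $1$ and $(1+d)^k$. This gives (a). Also, $r_1(s)\to0$ exactly when $n\gg\sqrt d/s$, and $r_2(s)\to0$ exactly when $n\gg s^{-2}+d^{2/3}s^{-4/3}$. This gives (b). ∎

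**The cost of not knowing $\tau$:** If $\tau$ is known, we can minimize $\xi$ with $c$ held at its true value. Proposition 1 then gives risk $O(1/n+d/n^2)$ for $RD$, so $n\gg\sqrt d$ suffices. If $\tau$ is unknown and $I_0,J_0\in(0,\iota]$ are fixed, the threshold is $d^{2/3}$.

**Scaling the propensity coefficients to zero:** Figure 2(c) of Adams et al. follows a path on which $\phi\to0$ while $\theta\ne0$ and $\theta_A=1$. Along such a path, $J+I^2$ is continuous and positive, because $B=-\Delta\theta\ne0$ at the endpoint. For fixed $d$, Theorem 1 gives risk of order at most $1/n$ uniformly along the path. Neither identifiability nor the parametric rate is lost when $A$ becomes independent of $X$.

**What to report:** Since $P(\tilde A=1|X,Y)=cP(A=1|X,Y)$, the argument for (4) shows that $\mathrm{MI}(\tilde A;X)\asymp I$ and $\mathrm{MI}(\tilde A;X|Y)\asymp J$. So both quantities have observable counterparts. In fixed dimension, the effective sample size is
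$$n\,\big[\mathrm{MI}(\tilde A;X\,|\,Y)+\mathrm{MI}(\tilde A;X)^2\big].$$

## 7 Related work

Three lines of work bear on these results. The first concerns identification. Recovering a detection rate from the shape of a link was proposed for occupancy surveys by Sólymos et al. (2012), and Hastie and Fithian (2013) stress how fragile such identification is for presence-only data. Duan et al. (2021) characterize identifiability for logistic regression with a misclassified response. Mahajan (2006) and Lewbel (2007) identify misclassification rates from a variable that shifts the exposure. Equation (5) is an odds-ratio version of Lewbel's idea that such a variable need only leave the effect unchanged. None of these papers gives minimax rates. Yang and Wu (2026) obtain exact minimax constants near nonidentification for targets that vanish on the unidentified submodel, including logistic regression with Gaussian measurement error. Our targets do not vanish there, and our rates cover dense coefficients with $d\gg n$.

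The second concerns functionals of high-dimensional regressions. Estimating inner products of first moments without estimating the coefficients is the method of Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018). Chen et al. (2024) extend it to generalized linear models and treatment effects with known links. Our statistic $\hat G$ and Proposition 1 follow this approach. With known covariance, its threshold is $\sqrt d$. Kong and Valiant find larger exponents when the covariance is unknown, whereas our exponent $2/3$ comes from one unknown scalar.

The third concerns lower bounds. Robins et al. (2009) compare two mixtures whose priors factor over a partition of the sample space. Diakonikolas and Kane (2016) prove testing bounds through the mutual information with a hidden bit. Acharya et al. (2022) control the divergence between a mixture and a fixed product law through posterior means, much as we use $\rho_1$. Proposition 4 needs neither a factored prior nor a fixed reference law, and we have not seen it stated before.

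## 8 Discussion

We determined how accurately an underreported exposure can be corrected from a single report. The propensity model contributes $I^2$, the outcome model contributes $J$, and the two contributions pay different prices for dimension.

The result has several limits. The upper bound uses Gaussian covariates with known covariance and correctly specified regressions, although the lower bound applies to every larger model. We keep $|\theta_A|$ away from zero and do not track how the constants depend on $K$, so the rates do not certify any particular data set. We also do not analyze the maximum likelihood estimator.

Two extensions seem natural. One is to let $\theta_A$ tend to zero, where the outcome says less about $\tau$ but $\tau$ also matters less for the risk difference. The other is to allow false positives. The propensity must then be resolved to third order, and we conjecture that $I^2$ and $d^{2/3}$ become $I^3$ and $d^{3/4}$ when the error rates are estimated from $(X,\tilde A)$ alone.

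## Appendix A: The probit and cloglog links

The proofs use three properties of $F$:

- it has bounded derivatives of all orders, with $F'>0$;
- the ratio $h=F/F'$ satisfies $h,h',h''>0$;
- $F(\eta)\gtrsim e^{-\eta^2}$.

The first is immediate for both links. For the second, the probit and cloglog links give, respectively,
$$h(\eta)=\int_0^\infty e^{\eta x-x^2/2}\,dx,\qquad h(\eta)=\sum_{j\ge0}\frac{e^{j\eta}}{(j+1)!}.$$
All derivatives of these functions are positive. For the third, the probit $F(\eta)$ is at least the normal density at $|\eta|+1$. The cloglog $F(\eta)$ is at least $\sigma(\eta)\ge e^{-|\eta|}/2$, because $1-e^{-w}\ge w/(1+w)$ for $w\ge0$. ∎
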